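\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,a4}
\newcommand{\poa}{\textup{PoA}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lng}{\mathrm{long}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eoe}{\hfill$\triangleleft$}

\begin{document}
\title{Collusion and Sequential Play in Set Packing and Throughput Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a set packing game, $n$ players claim disjoint sets of weighted items. De Jong and Uetz showed that if no coalition of at most $k$ players can gain more than a factor $\alpha$, the price of anarchy is $\alpha+(n-k)/(n-1)$, which tends to $\alpha+1$ for fixed $k$. They found no matching instance among throughput scheduling games. For scheduling games with identical machines, one per player, and without release dates, we improve the bound to $\alpha(1+O(\log^4k/\sqrt k))$, independently of $n$. For every fixed $\alpha>1$, this rate is optimal up to logarithmic factors. With unrelated machines we show that the original bound is attained, and with identical machines and release dates the price of anarchy is still at least $\alpha+(n-k)/(n+k)$. For symmetric set packing games we obtain the exact value $\alpha+(n-k)/n$, and we sharpen the sequential price of anarchy $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$ to an exact formula in the capacities of the players.
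\end{abstract}

\section{Introduction}
Set packing games were introduced by de Jong and Uetz~\cite{JU}. Each of $n$ players has a downward closed family of feasible subsets of a common set of weighted items, and wants a feasible set of large weight. No item can go to two players. The motivating special case is throughput scheduling, where players own machines and the items are jobs with time windows. The price of anarchy (\poa) compares the weight of a best packing with that of a worst equilibrium.

For players who tolerate a factor $\alpha\ge1$, de Jong and Uetz prove that the \poa\ is $\alpha+1$, and they study two ways to lower it. The first is sequential play, which gives $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$ in symmetric games. The second is collusion of up to $k$ players, which gives $\alpha+(n-k)/(n-1)$. For fixed $k$, the benefit of collusion thus disappears as $n$ grows. This is also the only one of their bounds that they could not match with a scheduling instance.

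Our main result is that collusion is much more effective in a natural class of scheduling games. If the machines are identical, each player owns one, and jobs have arbitrary weights, lengths and deadlines but no release dates, then
\[
k\text{-collusion }\poa\le\alpha\Bigl(1+O\Bigl(\frac{\log^4k}{\sqrt k}\Bigr)\Bigr)\qquad\text{for all }n\ge k\ge2
\]
(Theorem~\ref{thm:main}). This class contains the instances with which~\cite{JU} proves both the bound $\alpha+1$ and the bound $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)\ge\alpha+1/2$ to be tight for symmetric games. For fixed $\alpha$, coalitions of a sufficiently large constant size therefore beat both. For fixed $\alpha>1$ we give a lower bound of $\alpha+\Omega(1/\sqrt k)$ (Theorem~\ref{thm:rate}).

We also show that the result extends neither to unrelated machines nor to release dates. With unrelated machines, the value is exactly $\alpha+(n-k)/(n-1)$, which supplies the instance missing in~\cite{JU} (Theorem~\ref{thm:unrel}). For symmetric set packing games it drops to exactly $\alpha+(n-k)/n$. Identical machines with release dates attain this value if $\alpha\ge1+(k-1)/n$, and give at least $\alpha+(n-k)/(n+k)$ for all $\alpha$ (Theorem~\ref{thm:sym}). Finally, for symmetric games in which player $i$ holds a share $\xi_i$ of the total capacity, the sequential \poa\ is exactly $1/(1-\prod_i(1-\xi_i/\alpha))$, and identical machines attain it (Theorem~\ref{thm:seq}).

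\section{Motivation \& Related Work}
In a large market of service providers, a few participants can plausibly coordinate, but a constant fraction of them cannot. A guarantee that requires $k=\Omega(n)$ says little there. Our results show that the usefulness of small coalitions depends on the structure of the feasible sets.

The closest work is~\cite{JU}, which extends~\cite{JUW}; all our references are to its arXiv version. Collusion equilibria are due to Hayrapetyan et al.~\cite{HTW}, and the sequential \poa\ to Paes Leme et al.~\cite{PST}. Ferguson et al.~\cite{FPPM} bound the quality of coalitionally stable outcomes in games with a common objective.

Symmetric set packing games are close to maximum coverage. Nemhauser, Wolsey and Fisher~\cite{NWF} analyze greedy and interchange heuristics for submodular maximization under a cardinality constraint. For $\alpha=1$ and unit capacities, our sequential bound is their greedy ratio. If $k$ divides $n$, our symmetric collusion bound is their interchange ratio, although the stability notions differ: in a game, outsiders do not pick up the items that a coalition releases. Grids like Example~\ref{ex:grid} are standard for coverage problems~\cite{HP}. The upper bound in Theorem~\ref{thm:seq} is the recursion of~\cite{JU}, which goes back to Bar-Noy et al.~\cite{BGNS}, solved without relaxing it. What is new there is a matching scheduling instance for all capacities and all $\alpha$.

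For centralized throughput maximization, see~\cite{BGNS} and the recent work~\cite{AGTW}. Im, Li and Moseley~\cite{ILM} obtain the ratio $1-O(\sqrt{\log m/m})-\varepsilon$ on $m$ identical machines by randomized rounding. Like them, we sample jobs and use concentration of the load. A coalition, however, receives the jobs of each member as one block, and the jobs of a block may all run simultaneously in the optimum. Overcoming this correlation is the main difficulty, and Theorem~\ref{thm:sym} shows that with release dates it cannot be overcome.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$, $n\ge2$, be the players and $J$ a finite set of items with weights $w_j\ge0$. A \emph{packing} $S=(S_1,\dots,S_n)$ consists of disjoint sets, with $S_i$ feasible for player $i$. We write $S_K=\bigcup_{i\in K}S_i$, identify $S$ with $S_N$, and let $\opt$ be a packing of maximum weight. Let $v_K(W)$ be the largest weight that the players in $K$ can pack from $W\subseteq J$.

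A packing $S$ is an \emph{$\alpha$-approximate $k$-collusion equilibrium}, for $1\le k\le n$, if
\begin{equation}\label{eq:coll}
\alpha w(S_K)\ge v_K(J\setminus S_{N\setminus K})\qquad\text{whenever }|K|\le k.
\end{equation}
When players move in the order $1,\dots,n$, rational successors never affect a player's payoff. As in~\cite{JU}, the outcomes of \emph{$\alpha$-approximate subgame perfect equilibria} are therefore the packings with
\begin{equation}\label{eq:spe}
\alpha w(S_i)\ge v_{\{i\}}\bigl(J\setminus(S_1\cup\dots\cup S_{i-1})\bigr)\qquad\text{for all }i.
\end{equation}
The \emph{$k$-collusion} \poa\ and the \emph{sequential} \poa\ of a class of games are the suprema of $w(\opt)/w(S)$ over these packings, in the second case also over all orders. The parameter $\alpha\ge1$ is implicit throughout.

A game is \emph{symmetric} if there is one downward closed family $\mathcal S$, and player $i$ may take the union of $x_i\ge1$ members of $\mathcal S$. We put $x=\sum_ix_i$ and $\xi_i=x_i/x$. In a \emph{throughput scheduling game}, job $j$ has a window $[r_j,d_j)$ and a positive processing time on each machine. A set is feasible for a player if its machines can process the jobs within their windows, without preemption. With \emph{identical} machines, job $j$ takes time $p_j$ everywhere, and the game is symmetric. \emph{Without release dates} means that all $r_j=0$. All time intervals are half-open.

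\section{An Illustrating Example}
\begin{example}\label{ex:small}
Two players own one identical machine each, and there are no release dates. There are two copies of each of the jobs $(p_j,d_j,w_j)=(2,4,2)$, $(1,2,1)$ and $(1,1,1)$.\eoe
\end{example}
Each machine can run one job of each kind, so $w(\opt)=8$, and this is what a coalition of both players achieves. No machine can earn more than its busy time, which is at most $4$. Hence it is optimal for the first player to take both jobs of length $2$. The second player then earns only $2$, and the ratio is $4/3$. The first player has spread over its whole schedule two jobs that the optimum runs simultaneously. This effect drives our constructions in Section~\ref{sec:sym}.

\section{Warmup: Unrelated Machines}
\begin{theorem}\label{thm:unrel}
The $k$-collusion \poa\ of throughput scheduling games with unrelated machines is $\alpha+\frac{n-k}{n-1}$, even with one machine per player and a common window.
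\end{theorem}
The lower bound realizes the abstract example of~\cite{JU} by processing times.
\begin{example}\label{ex:unrel}
All windows are $[0,1)$. For $h\ne i$, job $a_{hi}$ has weight $1$ and takes time $1/(n-1)$ on machine $i$ and $1/n^2$ on machine $h$. Job $b_i$ has weight $\beta=\alpha(n-1)-(k-1)$ and takes time $1-(n-1)/n^2$ on machine $i$. All other processing times are $2$.\eoe
\end{example}
\begin{proof}
Let $S_i=\{a_{hi}:h\ne i\}$, and consider a coalition $K$ of size $\kappa\le k$. A member $i$ that runs $b_i$ has no room for any $a_{hi}$, so the $n-\kappa$ jobs $a_{hi}$ with $h\notin K$ are lost. Since $\beta-(n-\kappa)\le(\alpha-1)(n-1)$, the coalition earns at most $\kappa(n-1)+\kappa(\alpha-1)(n-1)=\alpha w(S_K)$. Thus $S$ satisfies~\eqref{eq:coll}. All jobs are scheduled if machine $h$ runs $b_h$ and all $a_{hi}$. The ratio is $1+\beta/(n-1)$, as claimed.

The upper bound is from~\cite{JU}; here is a short form of the argument. Let a uniformly random coalition of size $k$ switch to the available parts of its optimal sets. It obtains each item of $\opt\setminus S$ with probability $\frac kn$, and each item of $\opt\cap S$ with probability at least $\frac kn\cdot\frac{k-1}{n-1}$. So~\eqref{eq:coll} gives $\alpha w(S)\ge w(\opt)-\frac{n-k}{n-1}w(\opt\cap S)$.\qed
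\end{proof}

\section{Symmetric Set Packing Games}\label{sec:sym}
Both upper bounds in this section use the averaging argument of~\cite[Lemma~2]{JU}. Delete a set $W$ from the $x$ members of $\mathcal S$ that form $\opt$, and give $K$ the heaviest ones. With $\xi_K=\sum_{i\in K}\xi_i$, this shows
\begin{equation}\label{eq:avg}
v_K(J\setminus W)\ge\xi_K\bigl(w(\opt)-w(W)\bigr).
\end{equation}
For the lower bounds we place nonnegative \emph{tolls} at points in time, as in the dual of a time-indexed linear program. Suppose that every available job, wherever it runs in its window, covers tolls worth at least its weight. Then no machine can earn more than the sum of all tolls.

\subsection{Sequential Price of Anarchy}
\begin{theorem}\label{thm:seq}
For all $x_1,\dots,x_n$, symmetric set packing games have
\[
\text{sequential }\poa=\Bigl(1-\prod_{i=1}^n\bigl(1-\xi_i/\alpha\bigr)\Bigr)^{-1}.
\]
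The value is attained by a scheduling game with identical machines.
\end{theorem}
\begin{example}\label{ex:nest}
Fix $g_1,\dots,g_n,\beta\ge0$. The only $0$-block is $[0,1)$. For $i=1,\dots,n$, cut every $(i-1)$-block $B$ into $x$ equal parts. The first $x-x_i$ parts are \emph{$i$-blocks}, and the others are \emph{$i$-gaps}. Let $M_i$ be the number of $i$-blocks. For each such $B$ there are $xx_i$ \emph{$i$-jobs} with window $B$, length $|B|/x$ and weight $g_i/(xx_iM_{i-1})$. For each $n$-block $B$ there are $x$ \emph{fillers} with window $B$, length $|B|$ and weight $\beta/(xM_n)$.\eoe
\end{example}
The set $S_i$ of all $i$-jobs is feasible on $x_i$ machines and has weight $g_i$. All jobs together fit on $x$ machines, with the $i$-jobs in the $i$-gaps. Hence $w(\opt)=\beta+\sum_ig_i$.

\begin{lemma}\label{lem:nest}
Let $C\subseteq N$ satisfy $g_i\le\xi_i(\beta+\sum_{h\in C,\,h\ge i}g_h)$ for all $i\in C$. Then one machine earns at most $(\beta+\sum_{i\in C}g_i)/x$ from $S_C$ and the fillers.
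\end{lemma}
\begin{proof}
Put the weight of a filler as a toll on the left end of every $n$-block. For $i\in C$, put the weight of an $i$-job on the left end of every $i$-gap. The tolls sum to the stated bound, and each filler covers its weight.

Let $i\in C$. If an $i$-job meets an $i$-gap, it covers the left end of an $i$-gap. Otherwise it runs within consecutive $i$-blocks. There the tolls are periodic, and the period is the length of the job. So it covers the toll of one $i$-block, which is
\[
\frac{\beta+\sum_{h\in C,\,h>i}g_h}{x(x-x_i)M_{i-1}}\ge\frac{g_i}{xx_iM_{i-1}}
\]
by the hypothesis.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:seq}]
Let $R_i=\prod_{h\le i}(1-\xi_h/\alpha)$, with $R_0=1$. In Example~\ref{ex:nest}, take $g_i=\xi_iR_{i-1}/\alpha=R_{i-1}-R_i$ and $\beta=R_n$. Then $\beta+\sum_{h\ge i}g_h=R_{i-1}$, so Lemma~\ref{lem:nest} applies to every $C=\{i,\dots,n\}$. Player $i$ can thus earn at most $\xi_iR_{i-1}=\alpha g_i$, which is~\eqref{eq:spe}. The ratio is $1/(1-R_n)$.

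Conversely, let $S$ satisfy~\eqref{eq:spe} in any symmetric game. By~\eqref{eq:avg}, the move of player $i$ multiplies $w(\opt)-\sum_{h<i}w(S_h)$ by at most $1-\xi_i/\alpha$. Hence $w(\opt)-w(S)\le R_nw(\opt)$.\qed
\end{proof}
The value is always below $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$. By Bernoulli's inequality, it is also below the finite bound $1/(1-(1-\frac1{\alpha x})^x)$ of~\cite{JU} as soon as some $x_i>1$. For instance, two players of equal capacity and $\alpha=1$ give $4/3$, however many machines they own.

\subsection{$k$-Collusion Price of Anarchy}
\begin{theorem}\label{thm:sym}
The $k$-collusion \poa\ of symmetric set packing games with $n$ players is $\alpha+\frac{n-k}{n}$. For scheduling games with identical machines, one per player, and with release dates, it is at least $\alpha+\frac{n-k}{n+k}$, and it equals $\alpha+\frac{n-k}{n}$ if $\alpha\ge1+\frac{k-1}{n}$.
\end{theorem}
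We start with the upper bound.
\begin{lemma}
In a symmetric game, \eqref{eq:coll} implies $w(\opt)\le(\alpha+1-k/n)\,w(S)$.
\end{lemma}
\begin{proof}
The case $k=n$ is immediate, so let $k<n$ and $\Gamma=w(\opt)-w(S)$. For $|K|=k$, \eqref{eq:coll} and~\eqref{eq:avg} give $\alpha w(S_K)\ge\xi_K(\Gamma+w(S_K))$, that is, $w(S_K)\ge\Gamma\xi_K/(\alpha-\xi_K)$. The right side is convex in $\xi_K$, whose average over all $K$ is $k/n$. By Jensen's inequality, $w(S)\ge\Gamma/(\alpha-k/n)$.\qed
\end{proof}
\begin{example}\label{ex:grid}
The items are the pairs $(h,i)$ with $h\in N$ and $0\le i\le n$. They weigh $\alpha n-k$ if $i=0$, and $1$ otherwise. The feasible sets are the subsets of a row, or of a column $i\ge1$. All $x_i=1$.\eoe
\end{example}
Let $S_i$ be column $i$. For a coalition of at most $k$ players, every feasible set of available items weighs at most $\alpha n$. So~\eqref{eq:coll} holds, while the rows give the ratio $\alpha+1-k/n$. This proves the first claim.

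If $\alpha\ge1+(k-1)/n$, take Example~\ref{ex:nest} with $x_i=g_i=1$ and $\beta=\alpha n-k$. Since $\beta+1\ge n$, Lemma~\ref{lem:nest} applies to every coalition. Each member of a coalition of size at most $k$ earns at most $(\beta+k)/n=\alpha$. The ratio is again $\alpha+1-k/n$.

It remains to treat smaller $\alpha$, which needs a different instance.
\begin{example}\label{ex:phase}
Let $\lambda=\frac{n+k}{\alpha n}\ge1$ and $u_\ell=(n\lambda)^\ell$. Fix an integer $m\ge1$ and then a sufficiently small $\varepsilon>0$. Time is cut into \emph{slots} $[t_{s-1},t_s)$, $s=1,\dots,Q$, with $t_0=0$, owned by the players in cyclic order. The slots form consecutive \emph{phases} $\ell=0,\dots,m$. Phase $\ell$ is $[T_\ell,T_{\ell+1})$ and has $n^{m+1-\ell}$ slots, and slot $s$ in it has length $y_s=n^\ell(1+2\varepsilon s)$. There are three kinds of jobs.
\begin{itemize}
\item For each slot $s$ in a phase $\ell\ge0$, there are $n$ \emph{markers} with length $\varepsilon$, window $[t_{s-1},t_{s-1}+\varepsilon)$ and weight $u_\ell$.
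\item For each slot $s$ in a phase $\ell\ge1$, its owner has $n$ \emph{$\ell$-jobs} with length $y_s-\varepsilon$, window $[T_{\ell-1}-\frac12,t_s)$ and weight $u_\ell$.
\item Each player has one \emph{$(m+1)$-job} with length $n^{m+1}(1+2\varepsilon(Q+1))-\varepsilon$, window $[T_m-\frac12,T_{m+1})$ and weight $u_{m+1}$.\eoe
\end{itemize}
\end{example}
\begin{lemma}
If $\alpha\le1+k/n$, the $k$-collusion \poa\ for identical machines, one per player, is at least $\frac{2\alpha n}{n+k}\ge\alpha+\frac{n-k}{n+k}$.
\end{lemma}
\begin{proof}
Add a dummy slot $[t_{-1},t_0)=[-1,0)$, regarded as lying before phase $0$. We use two facts. An $\ell$-job is longer, by at least $\varepsilon$, than any $n$ slots before phase $\ell$ together. A job made for slot $s$ is longer than any earlier slot.

Let $S_i$ consist of the jobs of player $i$. It contains $n^{m+1-\ell}$ many $\ell$-jobs, whose total length exceeds that of phase $\ell-1$ by an amount that tends to $0$ with $\varepsilon$. Run them in order of $\ell$, without idle time, from time $-\frac12$. For small $\varepsilon$ the $\ell$-jobs then lie in $[T_{\ell-1}-\frac12,T_\ell)$. So $S_i$ is feasible, and $w(S_i)=n^{m+1}\lambda\Sigma$, where $\Sigma=\sum_{\ell=0}^m\lambda^\ell$.

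Given a coalition of size at most $k$, choose a set $C$ of $k$ players containing it. For each slot $s$ in phase $\ell$, put a toll $u_\ell$ on $t_{s-1}$. If the owner of $s$ is in $C$, put another toll $u_\ell$ on $t_{s-1}+\varepsilon$. The tolls sum to $(1+k/n)n^{m+1}\Sigma=\alpha w(S_i)$. So~\eqref{eq:coll} follows once we show that all available jobs cover their weight. For markers this is clear.

Consider an $\ell$-job from $S_C$ that starts at $\tau$. If it was made for slot $s$ and $\tau>t_{s-1}$, then $\tau\le t_{s-1}+\varepsilon$, and it covers the second toll of $s$. Otherwise define $s'$ by $t_{s'-2}<\tau\le t_{s'-1}$. Slot $s'$ is in phase $\ell-1$ or $\ell$. For $\ell=m+1$ it is the first of the $n$ slots of phase $m$. There are three cases.
\begin{itemize}
\item Slot $s'$ is in phase $\ell$. The job is longer than slot $s'-1$, so it covers the toll $u_\ell$ at $t_{s'-1}$.
\item Slots $s',\dots,s'+n-1$ are all in phase $\ell-1$. The job ends after $t_{s'+n-2}+\varepsilon$, so it covers all their tolls. These sum to $(n+k)u_{\ell-1}\ge u_\ell$.
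\item Otherwise at most $n$ slots lie between $t_{s'-2}$ and $T_\ell$. The job covers the toll $u_\ell$ at $T_\ell$.
\end{itemize}

Finally, the $n$ machines can run in each slot its markers, followed by the jobs made for it. Each machine then earns $n^{m+1}(2\Sigma-1)$. The ratio $(2\Sigma-1)/(\lambda\Sigma)$ tends to $2/\lambda$ as $m\to\infty$.\qed
\end{proof}
This completes the proof of Theorem~\ref{thm:sym}. In particular, with release dates the \poa\ on identical machines tends to $\alpha+1$ as $n\to\infty$, for all fixed $k$ and $\alpha$.

\section{$k$-Collusion Price of Anarchy without Release Dates}
In this section the machines are identical, each player owns one, and all $r_j=0$.
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $\alpha\ge1$ and $2\le k\le n$, these games have $k$-collusion $\poa\le\alpha\bigl(1+C(\ln k)^4/\sqrt k\bigr)$.
\end{theorem}
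\begin{theorem}\label{thm:rate}
For every $\alpha>1$ there is $c_\alpha>0$ such that, for every $k$ and infinitely many $n$, these games have $k$-collusion $\poa\ge\alpha+c_\alpha/\sqrt k$.
\end{theorem}

\subsection{The Lower Bound}
Represent an interval $[u,v)$ with integer ends $0\le u<v$ by a job of length $3^v-3^u$ and deadline $3^v$. Jobs for disjoint intervals fit on one machine, each in $[3^u,3^v)$. Conversely, suppose the job for $[u,v)$ precedes the job for $[u',v')$. The former ends no earlier than $2\cdot3^{v-1}$ and the latter starts by $3^{u'}$, so $u'\ge v$. We may therefore describe an instance by intervals, where the feasible sets are the pairwise disjoint ones.
\begin{example}
Let $r=\lceil3\alpha\rceil$ divide $n$. Index the $r^n$ unit subintervals of $[0,r^n)$ by the maps $f\colon N\to\{1,\dots,r\}$. Whenever $f(i)=1$, the set $S_i$ contains a copy of interval $f$ with weight $r^{1-n}$. In addition there are $n$ copies of $[0,r^n)$ with weight $\beta$.\eoe
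\end{example}
\begin{proof}[of Theorem~\ref{thm:rate}]
Let $V_\kappa,V_\kappa'$ be independent and binomial with parameters $\kappa$ and $1/r$. For every real $m$ we have $\E|V_\kappa-m|\ge\frac12\E|V_\kappa-V_\kappa'|$. The right side is positive, so by the central limit theorem it is at least $c\sqrt\kappa$ for all $\kappa\ge1$ and some $c=c(r)>0$. Put $\delta=\min\{1,(\alpha-1)c\}$ and define $\beta$ by $1+\beta(1-1/r)=\alpha+\delta/\sqrt k$. Then both $\beta$ and $r-\beta$ are at least $\alpha-1$, which gives
\[
r\min\{V_\kappa,m\}\le\beta m+(r-\beta)V_\kappa-(\alpha-1)|V_\kappa-m|.
\]
Each $w(S_i)$ equals $1$. A coalition of size $\kappa\le k$ that takes $\kappa-m$ copies of $[0,r^n)$ earns at most
\[
(\kappa-m)\beta+r\,\E\min\{V_\kappa,m\}\le\kappa(\alpha+\delta/\sqrt k)-\delta\sqrt\kappa\le\alpha\kappa.
\]
So $S$ satisfies~\eqref{eq:coll}. All players together, with $m=n/r$, earn
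\[
n(1-1/r)\beta+r\,\E\min\{V_n,n/r\}\ge n(\alpha+\delta/\sqrt k)-r\sqrt n.
\]
For large $n$ the ratio is at least $\alpha+\delta/(2\sqrt k)$.\qed
\end{proof}

\subsection{The Upper Bound}
By Theorem~\ref{thm:sym} the \poa\ is at most $2\alpha$, so we may assume that $k$ exceeds a large absolute constant. All constants hidden in $O(\cdot)$ are absolute. Put
\[
L=\lceil\log_2\sqrt k\rceil,\qquad q=(k-3\sqrt k\ln k)/n.
\]
Fix an equilibrium $S$ and an optimal schedule, in which job $j\in\opt$ runs in $I_j=[o_j,o_j+p_j)$. From now on we consider only jobs of $\opt$. The \emph{load} $\nu_X(t)$ of a set $X$ is the number of $j\in X$ with $t\in I_j$. Thus $q\nu_{\opt}(t)\le qn\le k$.

Partition $\opt$ into the \emph{groups} $G_i=(\opt\cap S_i)\cup(\opt_i\setminus S)$. Each group is a union of two sets that are feasible on one machine. Let $K$ contain each player independently with probability $q$, and call $G=\bigcup_{i\in K}G_i$ the \emph{sample}. It is available to every coalition containing $K$. We will show that each sampled job can, with probability close to $1$, be kept in a schedule on slightly more than $k$ machines.

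Job $j$ has \emph{scale} $a\in\mathbb Z$ and \emph{type} $b\ge0$ if
\[
2^{a-1}<d_j\le2^a\qquad\text{and}\qquad2^{a-b-1}<p_j\le2^{a-b}.
\]
It is \emph{long} if $b\le1$, \emph{medium} if $2\le b\le L$, and \emph{short} if $b>L$. The jobs of scale $a$ have total length at most $2^{a+1}$ in each group, and at most $n2^a$ in $\opt$. So a group has at most $8$ long jobs and at most $2^{b+2}$ jobs of type $b$ in each scale. For $\opt$ these numbers are $4n$ and $2^{b+1}n$.

The plan is as follows. Long jobs stay in their optimal intervals, except for a few that we postpone. Most medium jobs stay as well. The others are inserted into idle time, which can waste one job length per machine. To limit this waste, we insert jobs of type $b$ only on a fraction
\[
\varphi_b=\frac{2^b}{2^{L+1}-4}\qquad(2\le b\le L)
\]
of the machines. Note that $\sum_b\varphi_b=1$ and $2^{b-L-1}<\varphi_b\le2^{b-L}$.

We need two standard tools.
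\begin{lemma}\label{lem:ch}
Let $V$ be a sum of independent random variables in $[0,M]$, with mean $\mu$. For $0<\varphi\le1$ and $z\ge0$, each of the events $V>(1+\varphi)\mu+Mz/\varphi$ and $V<(1-\varphi)\mu-Mz/\varphi$ has probability at most $e^{-z}$.
\end{lemma}
\begin{proof}
From $e^u\le1+u+u^2$ for $|u|\le1$ we get $\E e^{\pm\varphi V/M}\le e^{(\pm\varphi+\varphi^2)\mu/M}$. Apply Markov's inequality.\qed
\end{proof}
\begin{lemma}\label{lem:split}
Given at most $L$ positive fractions with sum $1$, a finite family of intervals can be partitioned so that, at all times, the load of each part is within $L$ of its fraction of the total load.
\end{lemma}
\begin{proof}
Interval matrices are totally unimodular. Hence for any $\theta\in[0,1]$ some subfamily has load within $1$ of $\theta$ times the total, at all times. Split off the parts one by one. Each step increases the errors by at most $1$.\qed
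\end{proof}

\subsubsection*{Long jobs.}
Within each scale, rank the long jobs $1,2,\dots$ by nondecreasing $o_j$. The \emph{tier} of $j$ is the least integer $e\ge0$ with $q\cdot\mathrm{rank}(j)\le2^e\sqrt k$, so $e\le L+2$. Independently of everything else, \emph{postpone} a job of tier $e$ with probability $2^{-e}$. Let $I_j'=[d_j-p_j,d_j)$ if $j$ is postponed, and $I_j'=I_j$ otherwise. Let $Y(t)$ count the sampled long jobs with $t\in I_j'$, and let $\nu_{\lng}$ be the load of all long jobs in the optimal schedule.

\begin{lemma}\label{lem:long}
There is $D=O(L^2\sqrt k)$ such that $Z(t):=\max\{0,\,Y(t)-q\nu_{\lng}(t)-D\}$ satisfies $\E[Z(t)\mid i\in K]\le1/k$ for all $t\ge0$ and $i\in N$.
\end{lemma}
\begin{proof}
Only jobs with $o_j\le t<d_j$ can contribute. Call such a job, of scale $a$, \emph{near} if $2^{a-2}\le t$, and \emph{far} otherwise. Near jobs come from at most two scales. Far jobs have $p_j>t$, so $t\in I_j$.

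Let $A$ consist of the near jobs and the far jobs with $d_j-p_j\le t$. The latter run at time $t$ in every feasible schedule, so a group contains at most two of them. Hence each group has at most $18$ jobs in $A$. In each scale, the expected number of sampled postponed jobs is at most $\sum_e2^{-e}2^e\sqrt k=(L+3)\sqrt k$. So the expected contribution of $A$ to $Y(t)$ is at most $q\nu_A(t)+2(L+3)\sqrt k\le2k$.

Let $A_e$ consist of the remaining far jobs of tier $e$. Such a job contributes exactly when it is sampled and not postponed. So $A_0$ contributes nothing, and $A_e$ contributes $(1-2^{-e})q\nu_{A_e}(t)$ in expectation. Let $e\ge1$, and suppose a scale contains a job of $A_e$. Then more than $2^{e-1}\sqrt k/q$ long jobs of that scale start by time $t$ in the optimal schedule, and all of them still run at $t$. As the load is at most $n$, there are at most $2^{1-e}\sqrt k$ such scales. Thus each group has at most $2^{4-e}\sqrt k$ jobs in $A_e$.

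Group $i$ contributes at most $18+16\sqrt k$ in total. Apply Lemma~\ref{lem:ch} to the other groups, with $\varphi=1/\sqrt k$ for $A$ and with $\varphi=2^{-e}$ for $A_e$. In all cases $M/\varphi\le18\sqrt k$. So for an absolute constant $C_0$ and all $z\ge1$,
\[
\Pr\bigl[Y(t)>q\nu_{\lng}(t)+C_0L\sqrt k\,z\bigm|i\in K\bigr]\le(L+3)e^{-z}.
\]
Take $D=2C_0L\sqrt k\ln k$. Integrating the tail bounds the expectation of $Z(t)$ by $(L+3)C_0L\sqrt k/k^2\le1/k$.\qed
\end{proof}

\subsubsection*{Medium and short jobs.}
A \emph{class} consists of all medium jobs of one scale and type, or of all short jobs of one scale. For a sufficiently large absolute constant $C_1$, call a class $X$ of scale $a$ \emph{good} if
\begin{enumerate}
\item[(a)] $\int_0^d\nu_{X\cap G}\le q\int_0^d\nu_X+C_1L\sqrt k\,2^a$ for all $d\ge0$, and
\item[(b)] in case $X$ is medium of type $b$, some $X'\subseteq X\cap G$ satisfies, for all $t$,
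\[
|\nu_{X'}(t)-(1-\varphi_b)q\nu_X(t)|\le C_1L\sqrt k.
\]
\end{enumerate}
The load of $X\cap G$ itself may fluctuate by about $\sqrt{2^bk}$. The point of (b) is that giving up a fraction $\varphi_b$ removes nearly all of this fluctuation.

\begin{lemma}\label{lem:good}
For every class $X$ and player $i$, $\Pr[X\text{ is good}\mid i\in K]\ge1-O(1/k)$.
\end{lemma}
\begin{proof}
For (a), each group contributes at most $2^{a+1}$ to the left side, and $q\int_0^d\nu_X\le k2^a$. Set group $i$ aside and apply Lemma~\ref{lem:ch} with $\varphi=1/\sqrt k$ and $z=2\ln k$, at the $k$ multiples of $2^a/k$ in $(0,2^a]$. Between consecutive multiples, $q\int_0^d\nu_X$ grows by at most $2^a$, and beyond $2^a$ both integrals are constant. So (a) fails with probability at most $1/k$.

Property (b) is preserved when $K$ grows, so it suffices to bound its unconditional probability. Each group has at most $M=2^{b+2}\le8\sqrt k$ jobs in $X$, and $M/\varphi_b\le16\sqrt k$. List the $2|X|$ endpoints of the intervals $I_j$, $j\in X$, in order of time. Cut the list into consecutive \emph{cells} $1,\dots,H$ of $\lceil1/q\rceil$ entries, the last possibly shorter. Then $H\le2q|X|+1\le k^2$.

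Each cell contains at most $2$ sampled endpoints in expectation. By Lemma~\ref{lem:ch} with $\varphi=1$ and $z=3\ln k$, with probability at least $1-1/k$ all cells contain $O(L\sqrt k)$ of them. For $W\subseteq X$, let $\nu_W[v]$ count the jobs of $W$ that start in a cell $\le v$ and end in a cell $>v$. The load at any time is the number of starts minus the number of ends in a prefix of the list. Moving the end of this prefix to a cell boundary changes $q\nu_X$ by at most $2$, and the load of any subset of $X\cap G$ by $O(L\sqrt k)$. It therefore suffices to find $X'\subseteq X\cap G$ with
\begin{equation}\label{eq:target}
\lfloor\theta_v\rfloor-s\le\nu_{X'}[v]\le\lceil\theta_v\rceil+s\qquad(1\le v<H),
\end{equation}
where $\theta_v=(1-\varphi_b)q\nu_X[v]$ and $s=\lceil64\sqrt k\ln k\rceil$.

Form a network on the cells. Each job of $X\cap G$ gives an arc from its start cell to its end cell, with flow bounds $0$ and $1$. For $v<H$, add a backward arc from $v+1$ to $v$ with the bounds in~\eqref{eq:target}. In an integral circulation, the jobs that carry flow form a set $X'$ as required. By Hoffman's theorem (see~\cite[Chapter~11]{Sch}), an integral circulation exists if, for every node set $U$, the lower bounds of the entering arcs sum to at most the upper bounds of the leaving arcs.

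Let $m(U)$ count the $v<H$ for which exactly one of $v,v+1$ is in $U$. Let $\out_W(U)$ count the jobs of $W$ that start in $U$ and end outside $U$. Telescoping for each job gives
\[
\sum_{v<H}\theta_v\bigl(\mathbf 1_U(v)-\mathbf 1_U(v+1)\bigr)\le(1-\varphi_b)\,q\,\out_X(U).
\]
Hence Hoffman's condition for $U$ follows from
\[
\out_{X\cap G}(U)\ge(1-\varphi_b)\,q\,\out_X(U)-s\,m(U).
\]
This is trivial if $m(U)=0$. If $m(U)=m\ge1$, then by Lemma~\ref{lem:ch} it fails with probability at most $e^{-sm\varphi_b/M}\le k^{-4m}$. There are at most $2H^m\le2k^{2m}$ such sets $U$. Summing over $m$ gives a failure probability of $O(1/k^2)$.\qed
\end{proof}

\subsubsection*{Building the schedule.}
Call a sampled job $j$ \emph{safe} if it is long or its class is good, and in addition
\[
Z(o_j)\le1,\qquad Z(d_j-p_j)\le1,\qquad\int_0^{d_j}Z\le d_j.
\]
By Lemmas~\ref{lem:long} and~\ref{lem:good} and Markov's inequality,
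\begin{equation}\label{eq:safe}
\Pr[j\text{ is safe}\mid j\in G]\ge1-O(1/k).
\end{equation}

\begin{lemma}\label{lem:build}
For every outcome of the random choices, the safe jobs can be scheduled on $k+O(L^4\sqrt k)$ machines.
\end{lemma}
\begin{proof}
We use \emph{pools} $c=2,\dots,L$, where pool $c$ has $m_c=\lceil\varphi_ck+\Delta\rceil$ machines and $\Delta=O(L^3\sqrt k)$ is chosen below. First we distribute the sampled long jobs and the sampled jobs of good classes over the pools, each as a \emph{fixed} or a \emph{flexible} job. Every split uses Lemma~\ref{lem:split}.

Split the sampled long jobs, with their intervals $I_j'$, in the proportions $\varphi_c$. They are fixed in these intervals. For each good short class $X$, split $X\cap G$ in the same proportions. These jobs are flexible.

For a good medium class $X$ of scale $a$ and type $b$, split $X'$ among the pools $c\ne b$ in the proportions $\varphi_c/(1-\varphi_b)$. The load of part $c$ is then within $\rho=\lceil C_1L\sqrt k\rceil+L$ of $\varphi_cq\nu_X$. Remove from each part its $\rho$ earliest starting jobs, or all jobs if there are fewer. The remaining set $X_c$ is fixed in pool $c$, in the intervals $I_j$. All other jobs of $X\cap G$ are flexible jobs of pool $b$. We have
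\begin{equation}\label{eq:part}
\varphi_cq\nu_X(t)-2\rho\le\nu_{X_c}(t)\le\varphi_cq\nu_X(t)+\rho\cdot\mathbf 1\bigl[2^{a-b-1}\le t<2^a\bigr].
\end{equation}
Indeed, no job of $X$ ends before $2^{a-b-1}$. Before that time, the removal therefore lowers the load of a part by $\rho$ or makes it zero. From time $2^a$ on, all loads are zero.

For a given $t$, the indicator in~\eqref{eq:part} is nonzero for only $O(L^2)$ classes. Let $O_c\subseteq\opt$ consist of the long jobs and the medium jobs of type other than $c$. The load $F_c$ of the fixed jobs of pool $c$ then satisfies
\begin{equation}\label{eq:fixed}
F_c(t)\le\varphi_cq\nu_{O_c}(t)+O(L^3\sqrt k)+Z(t).
\end{equation}

Now let $X$ be a good class of scale $a$ that is short or of type $c$. Its flexible jobs in pool $c$ with deadline at most $d$ have their intervals $I_j$ inside $[0,d)$. So their total length is at most
\[
\varphi_cq\int_0^d\nu_X+O(L^2\sqrt k)\,2^a.
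\]
For a short class this follows from (a) and Lemma~\ref{lem:split}. For a medium class, subtract from (a) the lower bounds in~\eqref{eq:part} for the other pools, integrated up to $\min\{d,2^a\}$. Only scales with $2^{a-1}<d$ contain such jobs, and the numbers $2^a$ for these scales sum to less than $4d$. These classes are disjoint from $O_c$. Together with~\eqref{eq:fixed}, we obtain a number $\Delta_1=O(L^3\sqrt k)$ such that, for every pool $c$ and every safe job $j$:
\begin{enumerate}
\item[(i)] $F_c(t)\le\varphi_ck+\Delta_1$ for $t\in\{o_j,d_j-p_j\}$;
\item[(ii)] $\int_0^{d_j}F_c$, plus the total length of the flexible jobs of pool $c$ with deadline at most $d_j$, is at most $(\varphi_ck+\Delta_1)d_j$.
\end{enumerate}
Set $\Delta=2\Delta_1+4\sqrt k$, and discard all jobs that are not safe.

The load of a family of intervals is largest at a left endpoint. By (i), the remaining fixed jobs of pool $c$ thus have load at most $m_c$, and can be assigned to its machines from left to right.

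Next insert the flexible jobs of pool $c$ in order of nondecreasing deadlines. Each goes to a single machine, into idle time before its deadline, with preemption allowed. A flexible job $j$ of pool $c$ has $p_j<2^{1-c}d_j$. If it fitted nowhere, the busy time of the pool in $[0,d_j)$ would exceed
\[
m_c(1-2^{1-c})d_j\ge\bigl(\varphi_ck-2\sqrt k+\Delta/2\bigr)d_j=(\varphi_ck+\Delta_1)d_j,
\]
where we used $2^{1-c}\varphi_ck\le2^{1-L}k\le2\sqrt k$ and $c\ge2$. This contradicts (ii).

Finally, since there are no release dates, running the jobs of each machine in order of their deadlines removes all preemptions and keeps feasibility. We have used at most $k+L(\Delta+1)$ machines.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $|K|\le k$, let $K^+$ be a uniformly random superset of $K$ of size $k$. Otherwise let $K^+$ be a uniformly random set of $k$ players. By symmetry $K^+$ is uniformly distributed, so $\E w(S_{K^+})=\frac knw(S)$.

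If $|K|\le k$, the safe jobs are available to $K^+$, and this coalition can copy the $k$ most valuable machines from Lemma~\ref{lem:build}. By~\eqref{eq:coll}, $\alpha w(S_{K^+})$ is then at least $1-O(L^4/\sqrt k)$ times the weight of the safe jobs.

Lemma~\ref{lem:ch} with $\varphi=1/\sqrt k$ and $z=\ln k$ gives $\Pr[\,|K|>k\mid i\in K]\le1/k$. By~\eqref{eq:safe}, for each $j\in\opt$ the probability that $j$ is safe and $|K|\le k$ is thus at least $q(1-O(1/k))$. Taking expectations,
\[
\alpha\,\frac kn\,w(S)\ge\bigl(1-O(L^4/\sqrt k)\bigr)\,q\,w(\opt).
\]
Since $q=\frac kn(1-O(L/\sqrt k))$, the theorem follows.\qed
\end{proof}

For exact equilibria, the number of machines per player is irrelevant.
\begin{corollary}
For $\alpha=1$ and $k\ge2$, scheduling games with identical machines and without release dates have $k$-collusion $\poa\le1+O(\log^4k/\sqrt k)$, for all $x_1,\dots,x_n$.
\end{corollary}
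\begin{proof}
An improvement on at most $k$ machines is an improvement for their at most $k$ owners. So an equilibrium remains one when each machine is made a player.\qed
\end{proof}

\section{Conclusions}
With unrelated machines, or with release dates, coalitions of bounded size leave the price of anarchy at $\alpha+1$ in large games. With one identical machine per player and no release dates, they bring it down to $\alpha+k^{-1/2+o(1)}$ for every fixed $\alpha>1$. The latter statement is asymptotic, and we have not optimized the constant or the power of the logarithm. Two cases remain open. For $\alpha=1$ without release dates we prove only the upper bound, and the true rate may be faster. For identical machines with release dates and $\alpha<1+(k-1)/n$, we only locate the value between $\alpha+\frac{n-k}{n+k}$ and $\alpha+\frac{n-k}{n}$.

\end{document}
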